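\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\bm{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\fbar}{\overline{f}}
\newcommand{\wopt}{\overline{\mathbf w}_t^*}
\newcommand{\wfix}{\widetilde{\mathbf w}_1}
\newcommand{\TE}{\mathrm{TE}}

\title{A Short Proof of the Tracking Bounds for Decentralized
Gradient Descent with Temporally Weighted Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

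\begin{document}
\maketitle

\begin{abstract}
A network that learns from streaming data must follow a minimizer that moves
with every new sample. Ul Abrar, Michelusi, and Larsson bounded the tracking
error of decentralized gradient descent (DGD) when past losses receive uniform
or exponentially discounted weights. Their proof follows the moving fixed point
of DGD and needs separate estimates of its size, its drift, and its bias,
followed by a summation argument for each weighting rule. We prove both of their
theorems by one short, self-contained argument. To bound the error at a given
time, we compare all earlier iterates with a \emph{single reference point},
a shifted copy of the minimizer at that time. Every earlier DGD map nearly fixes
this point, and a geometric series finishes the proof. The assumptions and the
step-size range are unchanged. The resulting bound holds from the first time
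step and has smaller constants.
\end{abstract}

\begin{IEEEkeywords}
Decentralized gradient descent, streaming data, temporal weighting,
tracking error, contraction mappings.
\end{IEEEkeywords}

\section{Introduction}
In many learning systems, data are collected over time by agents that can
communicate only with their neighbors. The objective changes whenever new
samples arrive, and there is time for only a few iterations between arrivals.
Time-varying optimization \cite{Simonetto} judges an algorithm in this regime by
its \emph{tracking error} (TE), which is how far the iterate lies from the
minimizer of the present objective. For decentralized gradient descent (DGD)
\cite{Nedic} and related methods, the usual guarantees assume a bound on how far
that minimizer moves per step; see, e.g., \cite{YuanXuLing}.

Ul Abrar, Michelusi, and Larsson instead model the objective as a weighted
average of all losses seen so far, first for one agent \cite{Single} and then
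for a network \cite{Source}. The main results of \cite{Source}, its Theorems~1
and~2, bound the TE of DGD by an initialization term, a bias proportional to the
step size, and a lag. The lag is $\mathcal O(1/t)$ for uniform weights and tends
to a constant for discounted weights. The proof starts from the contraction
property of DGD \cite{MHT} and tracks the fixed point of the time-varying DGD
map. It then needs four further ingredients: bounds on these fixed points and on
the gradients there; a bound on their drift; a bound on their distance to the
minimizers, imported from \cite{MHT}; and two summation bounds, imported from
\cite{Single}, each proved by an induction that starts after a burn-in time. The
later paper \cite{Journal} takes the same route. It also covers diffusion and
windowed weights, which we do not consider.

Here we keep the contraction property and replace the other four ingredients by
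an elementary gradient bound at one point and a one-line residual identity. We
fix the time $t$ of interest and shift the time-$t$ minimizer so that the mixing
step cancels the agents' local gradients there. The time-$s$ DGD map moves the
shifted point by at most an affine function of $t-s$. The constant part of this
function yields the bias, and its slope yields the lag. Both weighting rules are
handled at once, and the fixed-point sequence is never analyzed.

Several of the tools are known. The contraction argument is the scalar case of
that of Larsson and Michelusi \cite{MHT}, and we repeat it for completeness. Up
to scaling, the shift is a Lagrange multiplier for the consensus constraint,
familiar from the analysis of EXTRA \cite{EXTRA}. Its analogue for diffusion is
the leading disagreement term in the bias expansion of Versini, Mangold, and
Dieuleveut \cite{Versini}. Cutler, Drusvyatskiy, and Harchaoui \cite{Cutler}
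compare past objectives directly with the final one in a single-agent setting.
Our contribution is to combine the shift with this comparison, so that one
estimate accounts for both decentralization and time variation.

\paragraph*{Notation}
Vectors and matrices are set in boldface. We write $\1$ for the vector of ones,
$\bI$ for the identity, and $\|\cdot\|$ for the Euclidean norm. Symbols shared
with \cite{Source} have the same meaning as there.

\section{System Model}
There are $N\ge2$ agents, which communicate through a symmetric matrix
$\bM\in\R^{N\times N}$ with $\bM\1=\1$ and eigenvalues
$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. The entries of $\bM$ may be
negative. We set $\Lambda\triangleq1/(1-\lambda_2)$.

At time $t\ge1$, agent $n$ receives a loss $\ell_{n,t}:\R\to\R$. The parameter
is scalar, as in \cite{Source}; the Appendix treats vector parameters. The
target at time $t$ is
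\begin{align*}
\overline w_t^*\triangleq\arg\min_{w}\Fbar_t(w),\quad
\Fbar_t(w)\triangleq\sum_{i=1}^t\frac{a_i(t)}{N}\sum_{n=1}^N\ell_{n,i}(w).
\end{align*}
The two weighting rules form a single family,
\begin{align}
a_i(t)=\frac{\gamma^{t-i}}{1+\gamma+\dots+\gamma^{t-1}},
\qquad 0<\gamma\le1.
\label{eq:weights}
\end{align}
The weights are uniform when $\gamma=1$ and exponentially discounted when
$\gamma<1$.

\section{Decentralized Gradient Descent for Streaming Data}
For a vector $\bw\in\R^N$ of local parameters, let
\begin{align*}
f_i(\bw)\triangleq\sum_{n=1}^N\ell_{n,i}(w_n),\qquad
\fbar_t\triangleq\sum_{i=1}^ta_i(t)f_i .
\end{align*}
One DGD iteration at time $t$, with step size $\eta$, is the map
\begin{align*}
\phi_t(\bw)\triangleq\bM\bw-\eta\nabla\fbar_t(\bw).
\end{align*}
The initial point $\bw_0$ is arbitrary, and $\bw_t$ is obtained from $\bw_{t-1}$
by $E\ge1$ applications of $\phi_t$. With $\wopt\triangleq\overline w_t^*\1$,
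the quantity to be bounded is
\begin{align*}
\TE(t)\triangleq\|\bw_t-\wopt\|.
\end{align*}

\section{Tracking Error Analysis}
\label{sec:analysis}
We work throughout under the hypotheses of \cite{Source}, which are the
following two assumptions and the step-size condition \eqref{eq:step}.

\begin{Ass}
\label{ass:sc}
Each $\ell_{n,t}$ is $\mu$-strongly convex, with $\mu>0$, and has an
$L$-Lipschitz derivative.
\end{Ass}

\begin{Ass}
\label{ass:bdd}
For some $C>0$, the minimizer of each $\ell_{n,t}$ lies in $[-C,C]$.
\end{Ass}

The step size satisfies
\begin{align}
0<\eta\le\frac{1+\lambda_N}{L+\mu},
\label{eq:step}
\end{align}
which implies $0<\eta\mu<1$. Let $\kappa\triangleq L/\mu$ and
\begin{align*}
\alpha\triangleq(1-\eta\mu)^E,\quad
G\triangleq2LC\sqrt{N\kappa},\quad R\triangleq LC\sqrt N .
\end{align*}

\begin{lemma}
\label{lem:contraction}
For all $s\ge1$ and $\bv,\bw\in\R^N$,
\begin{align*}
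\|\phi_s(\bv)-\phi_s(\bw)\|\le(1-\eta\mu)\|\bv-\bw\|.
\end{align*}
\end{lemma}
\begin{proof}
By Assumption~\ref{ass:sc}, the difference quotients of each $\ell_{n,i}'$ lie
in $[\mu,L]$. Hence
$\nabla\fbar_s(\bv)-\nabla\fbar_s(\bw)=\mathbf H(\bv-\bw)$ for a diagonal matrix
$\mathbf H$ with diagonal entries in $[\mu,L]$. The symmetric matrix
$\bM-\eta\mathbf H$ has its eigenvalues in $[\lambda_N-\eta L,\,1-\eta\mu]$,
and \eqref{eq:step} says that $\lambda_N-\eta L\ge-(1-\eta\mu)$.
\end{proof}

In particular, $\phi_1$ has a unique fixed point $\wfix$, by Banach's theorem.
We need this point only because it appears in the statements to be proved.

\subsection{Gradients at the time-varying optimizer}
Fix $t\ge1$. We evaluate every past objective at the same point $\wopt$, and
write
\begin{align*}
\bg_s\triangleq\nabla\fbar_s(\wopt),\qquad 1\le s\le t.
\end{align*}
Optimality gives $\1^\top\bg_t=N\Fbar_t'(\overline w_t^*)=0$.

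\begin{lemma}
\label{lem:gradients}
We have $\|\bg_t\|\le R$ and, for $1\le s\le t$,
\begin{align*}
\|\bg_t-\bg_s\|\le2R\,(t-s)\,a_t(t).
\end{align*}
\end{lemma}
\begin{proof}
Put $x=\overline w_t^*$. By Assumption~\ref{ass:bdd},
$\ell_{n,i}'(-C)\le0\le\ell_{n,i}'(C)$. The same then holds for $\Fbar_t'$, so
$x\in[-C,C]$. Applying the Lipschitz bound from each endpoint gives
\begin{align*}
L(x-C)\le\ell_{n,i}'(x)\le L(x+C).
\end{align*}
Thus every $\nabla f_i(\wopt)$ lies in the ball of radius $R$ centered at
$Lx\1$.

By convexity, every $\bg_s$ lies in this ball too. Since $\bg_t$ is orthogonal
to the center, $\|\bg_t\|\le R$. Next, by \eqref{eq:weights}, the weights
$(a_i(t))_{i\le s}$ are proportional to $(a_i(s))_{i\le s}$. Therefore the first
$s$ terms of
\begin{align*}
\bg_t-\bg_s=\sum_{i=1}^ta_i(t)\bigl(\nabla f_i(\wopt)-\bg_s\bigr)
\end{align*}
sum to zero. Each of the other $t-s$ terms has norm at most
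$2R\,a_i(t)\le2R\,a_t(t)$.
\end{proof}

\subsection{Reference-point tracking error}
The next bound covers both weighting rules.

\begin{prop}
\label{prop:main}
For every $\gamma\in(0,1]$ and every $t\ge1$,
\begin{align}
\TE(t)\le{}&\alpha^t\|\bw_0-\wfix\|
+\frac{2R}{\mu}\,\frac{\alpha}{1-\alpha}\,a_t(t)\nonumber\\
&+\eta(1+\kappa)\Lambda\|\nabla\fbar_t(\wopt)\|.
\label{eq:main}
\end{align}
\end{prop}
\begin{proof}
On the subspace $\1^\perp$, which contains $\bg_t$, the eigenvalues of $\bI-\bM$
are at least $1/\Lambda$. So there is a vector $\bu$ with
\begin{align*}
(\bM-\bI)\bu=\eta\bg_t,\qquad\|\bu\|\le\eta\Lambda\|\bg_t\|.
\end{align*}
The reference point is $\bz\triangleq\wopt+\bu$. Since $\bM\bz-\bz=\eta\bg_t$,
its residual at time $s\le t$ is
\begin{align*}
\phi_s(\bz)-\bz=\eta(\bg_t-\bg_s)
+\eta\bigl(\nabla\fbar_s(\wopt)-\nabla\fbar_s(\bz)\bigr).
\end{align*}
By Lemma~\ref{lem:gradients} and the $L$-Lipschitz continuity of
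$\nabla\fbar_s$, this residual has norm at most $\eta\mu\rho_s$, where
\begin{align*}
\rho_s\triangleq(t-s)\delta+\kappa\|\bu\|,\qquad
\delta\triangleq\frac{2R}{\mu}\,a_t(t).
\end{align*}
Lemma~\ref{lem:contraction} and the triangle inequality now give, for every
$\bw$,
\begin{align}
\|\phi_s(\bw)-\bz\|-\rho_s\le(1-\eta\mu)\bigl(\|\bw-\bz\|-\rho_s\bigr).
\label{eq:ball}
\end{align}

Let $d_s\triangleq\|\bw_s-\bz\|-\rho_s$, which may be negative. Applying
\eqref{eq:ball} $E$ times yields $d_s\le\alpha(\|\bw_{s-1}-\bz\|-\rho_s)$.
Taking $s=1$ and $\bw=\wfix$ in \eqref{eq:ball} shows that
$\|\wfix-\bz\|\le\rho_1$. Also, $\rho_{s-1}=\rho_s+\delta$. Hence
\begin{align*}
d_1\le\alpha\|\bw_0-\wfix\|,\quad
d_s\le\alpha(d_{s-1}+\delta)\quad(2\le s\le t).
\end{align*}
Summing the geometric series gives
$d_t\le\alpha^t\|\bw_0-\wfix\|+\delta\alpha/(1-\alpha)$. Finally,
\begin{align*}
\TE(t)\le\|\bw_t-\bz\|+\|\bu\|=d_t+(1+\kappa)\|\bu\|,
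\end{align*}
which proves \eqref{eq:main}.
\end{proof}

\begin{remark}
Each of the two choices in this proof removes one difficulty. Without the shift,
the time-$t$ residual would be $-\eta\bg_t$, and dividing by $\eta\mu$ would
leave an error that does not shrink with $\eta$. The shift makes that residual
$\mathcal O(\eta^2)$, so no separate bias lemma is needed. Next, comparing
consecutive objectives, as in \cite{Source}, charges step $s$ in proportion to
$a_s(s)$, which leads to a different sum for each weighting rule. Comparing with
the final objective charges every step in proportion to $a_t(t)$, so the sum is
geometric.
\end{remark}

\subsection{Specialization to the two temporal weighting strategies}
Since $\|\bg_t\|\le R\le G/2$ and $1+\kappa\le2\kappa$,
Proposition~\ref{prop:main} implies that, for all $t\ge1$,
\begin{align}
\TE(t)\le\alpha^t\|\bw_0-\wfix\|
+\frac{G}{\mu}\frac{\alpha\,a_t(t)}{1-\alpha}+\eta\kappa\Lambda G.
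\label{eq:mainG}
\end{align}
We now read off Theorems~1 and~2 of \cite{Source}, with their original
constants. They are stated there for $t\ge t_0$, and we obtain them for all
$t\ge1$.

\subsubsection{Uniform weights}
Let $t_0\triangleq\lceil2\alpha/(1-\alpha)\rceil$ and
\begin{align*}
A\triangleq\max\Bigl\{t_0\sum_{i=1}^{t_0-1}\frac{\alpha^{t_0-i}}{i+1},\
\frac{2\alpha}{1-\alpha}\Bigr\}.
\end{align*}

\begin{theorem}
\label{thm:uniform}
If $\gamma=1$, then for all $t\ge1$,
\begin{align*}
\TE(t)\le\alpha^t\|\bw_0-\wfix\|+\frac{2G}{\mu}\frac At+\eta\kappa\Lambda G,
\end{align*}
and $\limsup_{t\to\infty}\TE(t)\le\eta\kappa\Lambda G$.
\end{theorem}
\begin{proof}
In \eqref{eq:mainG}, $a_t(t)=1/t$ and $\alpha/(1-\alpha)\le A$.
\end{proof}

\subsubsection{Exponentially discounted weights}
For $\gamma<1$, let
$t_0\triangleq\lceil\ln(\frac{1-\alpha}{1+\alpha-2\gamma\alpha})/\ln\gamma\rceil$
and
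\begin{align*}
A_\gamma\triangleq\max\Bigl\{(1-\gamma^{t_0})
\sum_{i=1}^{t_0-1}\frac{\alpha^{t_0-i}}{1-\gamma^{i+1}},\
\frac{2\alpha}{1-\alpha}\Bigr\}.
\end{align*}

\begin{theorem}
\label{thm:discounted}
If $0<\gamma<1$, then for all $t\ge1$,
\begin{align*}
\TE(t)\le\alpha^t\|\bw_0-\wfix\|
+\frac{2G}{\mu}A_\gamma\frac{1-\gamma}{1-\gamma^t}+\eta\kappa\Lambda G,
\end{align*}
and
\begin{align*}
\limsup_{t\to\infty}\TE(t)\le
\frac{2G}{\mu}\frac{(1-\gamma)\alpha}{1-\alpha}+\eta\kappa\Lambda G.
\end{align*}
\end{theorem}
\begin{proof}
In \eqref{eq:mainG}, $a_t(t)=(1-\gamma)/(1-\gamma^t)$ and
$\alpha/(1-\alpha)\le A_\gamma$. For the second claim, let $t\to\infty$ in
\eqref{eq:mainG}.
\end{proof}

\begin{remark}
Because $G=2\sqrt\kappa\,R$, the lag term in \eqref{eq:main} is smaller than
those in the finite-time bounds of Theorems~\ref{thm:uniform}
and~\ref{thm:discounted} by a factor of at least $4\sqrt\kappa$. The bias term
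is smaller than $\eta\kappa\Lambda G$ by a factor of at least $\sqrt\kappa$. The
latter gain comes from the bound $\|\bg_t\|\le R$. It offsets the fact that
\eqref{eq:main} has $1+\kappa$ where the intermediate estimate
\cite[Lemma~3]{Source} has $\kappa$.
\end{remark}

\section{A Matching Example}
The proof is now complete. In place of simulations, we show that for uniform
weights the coefficient of $a_t(t)$ in \eqref{eq:main} cannot be lowered.

Fix $k\ge1$ and a horizon $t>k$. Give every agent the loss $\frac\mu2(w+C)^2$ up
to time $t-k$ and the loss $\frac L2(w-C)^2$ afterwards. Start from
$\bw_0=\wfix=-C\1$. The first and last terms of \eqref{eq:main} vanish, and the
agents agree at all times. At time $t-k+j$, for $0\le j\le k$, the objective is
a quadratic with curvature and minimizer
\begin{align*}
h_j=\frac{(t-k)\mu+jL}{t-k+j},\quad
x_j=-C+\frac{2CLj}{(t-k)\mu+jL}.
\end{align*}
Let $e_j$ be $x_j$ minus the common iterate at that time. Then $e_0=0$ and
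$e_j=(1-\eta h_j)^E(e_{j-1}+x_j-x_{j-1})$. As $t\to\infty$ with $k$ fixed, we
have $h_j\to\mu$ and $t(x_j-x_{j-1})\to2\kappa C$. Along this family of
instances, therefore,
\begin{align*}
t\,\TE(t)=t\sqrt N\,|e_k|\ \longrightarrow\
\frac{2R}{\mu}(\alpha+\dots+\alpha^k).
\end{align*}
As $k$ grows, this limit approaches $\frac{2R}{\mu}\frac{\alpha}{1-\alpha}$.

\section{Conclusion}
We derived both tracking theorems of \cite{Source} from the residual of one
shifted point under the past DGD maps. The argument needs no analysis of moving
fixed points and no weight-specific summation. It also removes the burn-in time
and, for uniform weights, gives the best possible lag coefficient in
\eqref{eq:main}.

\appendix[Vector-Valued Parameters]
Theorems~\ref{thm:uniform} and~\ref{thm:discounted} also hold for losses on
$\R^d$ whose minimizers have norm at most $C$. Replace $\bM$ by
$\bM\otimes\bI_d$, replace multiples of $\1$ by consensus vectors
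$\1\otimes\bx$, and take $R=LC\sqrt{N\kappa}=G/2$. Section~\ref{sec:analysis}
used $d=1$ only in Lemma~\ref{lem:contraction} and in the first paragraph of the
proof of Lemma~\ref{lem:gradients}, so we redo these two steps.

Let $h$ be $L$-smooth and $\mu$-strongly convex, and put $\mathbf p=\bv-\bw$ and
$\mathbf q=\nabla h(\bv)-\nabla h(\bw)$. By \cite[Thm.~2.1.12]{Nesterov},
$\|\mathbf q\|^2+\mu L\|\mathbf p\|^2\le(L+\mu)\,\mathbf p^\top\mathbf q$. With
$m=(L+\mu)/2$ and $r=(L-\mu)/2$, completing the square gives
\begin{align}
\|\mathbf q-m\mathbf p\|\le r\|\mathbf p\|.
\label{eq:sector}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:contraction} for vector parameters]
By \eqref{eq:step}, the spectral norm of $\bM-\eta m\bI$ is $1-\eta m$. Applying
\eqref{eq:sector} to $\fbar_s$ shows that $\phi_s$ is Lipschitz with constant
$1-\eta m+\eta r=1-\eta\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradients} for vector parameters]
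Let $\bx$ minimize $\Fbar_t$, and add constants so that every loss has minimum
value zero. As in \cite{Source},
\begin{align*}
\tfrac\mu2\|\bx\|^2\le\Fbar_t(\mathbf 0)-\Fbar_t(\bx)
\le\Fbar_t(\mathbf 0)\le\tfrac L2C^2,
\end{align*}
so $\|\bx\|\le C\sqrt\kappa$. Apply \eqref{eq:sector} to $\ell_{n,i}$ at $\bx$
and at the minimizer of $\ell_{n,i}$. Since $r+m=L$ and
$L=\sqrt{L\mu}\sqrt\kappa\le m\sqrt\kappa$, we obtain
\begin{align*}
\|\nabla\ell_{n,i}(\bx)-m\bx\|\le r\|\bx\|+LC\le LC\sqrt\kappa .
\end{align*}
Thus every $\nabla f_i(\1\otimes\bx)$ lies in the ball of radius $R$ centered at
the consensus vector $m\1\otimes\bx$. The rest of the proof is unchanged.
\end{proof}

\begin{thebibliography}{11}

\bibitem{Simonetto}
A.~Simonetto, E.~Dall'Anese, S.~Paternain, G.~Leus, and G.~B. Giannakis,
``Time-varying convex optimization: Time-structured algorithms and
applications,'' \emph{Proc. IEEE}, vol.~108, no.~11, 2020.

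\bibitem{Nedic}
A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent
optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, 2009.

\bibitem{YuanXuLing}
K.~Yuan, W.~Xu, and Q.~Ling, ``Can primal methods outperform primal-dual methods
in decentralized dynamic optimization?'' arXiv:2003.00816, 2020.

\bibitem{Single}
M.~F. Ul~Abrar, N.~Michelusi, and E.~G. Larsson, ``Time-varying optimization for
streaming data via temporal weighting,'' arXiv:2510.13052, 2025.

\bibitem{Source}
M.~F. Ul~Abrar, N.~Michelusi, and E.~G. Larsson, ``Decentralized time-varying
optimization for streaming data via temporal weighting,'' arXiv:2605.06971,
2026.

\bibitem{MHT}
E.~G. Larsson and N.~Michelusi, ``Unified analysis of decentralized gradient
descent: A contraction mapping framework,'' \emph{IEEE Open J. Signal Process.},
2025, arXiv:2503.14353.

\bibitem{Journal}
M.~F. Ul~Abrar, N.~Michelusi, and E.~G. Larsson, ``Distributed optimization with
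streaming data: A temporal weighting perspective,'' arXiv:2608.09565, 2026.

\bibitem{EXTRA}
W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``EXTRA: An exact first-order algorithm for
decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol.~25, no.~2,
2015.

\bibitem{Versini}
L.~Versini, P.~Mangold, and A.~Dieuleveut, ``Tight analysis of decentralized
SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.

\bibitem{Cutler}
J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui, ``Stochastic optimization under
distributional drift,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.

\bibitem{Nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic
Course}. Kluwer, 2004.

\end{thebibliography}
\end{document}
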